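\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\boldsymbol{E}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\tres}{t_{\mathrm{res}}}
\newcommand{\trec}{t_{\mathrm{rec}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE\bf Persistent phase-cohesiveness of noisy Kuramoto oscillators in a\\
frequency-dependent tree network: the exact threshold under fast sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies discrete-time Kuramoto oscillators on a tree whose noisy frequencies also weight their couplings. Jafarian, Mamduhi and Johansson gave three conditions, on a random spectrum, on the coupling strength $\kappa$ and on the sampling period $\tau$, for recurrence to the set where neighboring phases differ by at most $\gamma<\pi/2$. For noise with a positive density, as in their work, we show that none of the three is needed. We then determine when the network stays in that set. For nonzero mean frequencies and any noise with finite nonsingular covariance, the largest mean residence time outgrows $\log(1/\tau)$ as $\tau\to0$ if and only if the mean weighted edge Laplacian is positive definite and $\kappa\sin\gamma>\kappa_c$, with $\kappa_c$ explicit. On lines with positive monotone mean frequencies, the same condition gives recovery from every state in mean time $O(\log(1/\tau))$ and a vanishing long-run fraction of time outside the set. On a general tree these conclusions hold if also $\kappa>\frac{\pi}{4}(\chi^{1/2}+\chi^{-1/2})\kappa_c$, where $\chi$ is the condition number of that Laplacian. For the recovery bound, the order $\chi^{1/2}$ is optimal. Undirected trees are treated as well.
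\end{abstract}

\section{Introduction}\label{sec:int}
Networks of oscillators, from neural populations to power grids, function only while neighboring phases remain close. This property is called phase-cohesiveness, and the Kuramoto model is the usual setting in which it is studied \cite{survey}.

For deterministic trees with positive weights, the coupling at which a cohesive phase-locked state appears is known exactly, see \cite{EK} for lines and \cite{DT,DCB,SDB} for general trees. Recent work certifies locked states when the weights are only known to lie in intervals \cite{Bacic}, and finds sharp step sizes for noise-free gradient-type networks \cite{Buescu}. Trees with frequency-dependent coupling were analyzed in \cite{J18}. A locked state need not attract globally, as hysteresis on star graphs shows \cite{Zou}.

A stochastic theory was proposed by Jafarian, Mamduhi and Johansson \cite{JMJ19}. They call a discrete-time network stochastically phase-cohesive if it returns to the cohesive set with probability one. Their main theorem asserts this for frequency-dependent trees under a spectral assumption, a lower bound on the coupling strength $\kappa$ and an upper bound on the sampling period $\tau$. Their later article \cite{JMJ24} gives sufficient conditions of the same type for recurrence and for bounded mean return times in undirected networks with random edge weights.

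We improve the main theorem of \cite{JMJ19} in four steps. Theorem~\ref{th:rec} removes all three of its conditions, on every connected graph. Recurrence therefore cannot distinguish a strongly coupled network from a weakly coupled one. Our main result, Theorem~\ref{th:main}, gives a necessary and sufficient condition for the network to remain cohesive for a long time as $\tau\to0$. It covers mean frequencies of either sign, provided they are nonzero, and asks of the noise only a finite nonsingular covariance. Theorem~\ref{th:glob} adds fast recovery from every state and bounds the long-run fraction of non-cohesive time, exponentially in $1/\tau$ for sub-Gaussian noise. It holds down to the exact threshold on lines with positive monotone mean frequencies, and under one more explicit coupling bound on other trees. Theorem~\ref{th:sharp} shows that fast recovery does require an extra bound of that order in the worst case.

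For positive means, our threshold is the deterministic locking threshold of \cite{DCB,SDB}. The contrast between slow escape from stable equilibria and logarithmic escape from unstable ones is classical for diffusions \cite{FW,Kifer}, see also \cite{Pem} for recursive algorithms. Our lower bounds on residence times follow Kushner's supermartingale method \cite{Kushner}, and one of our two global Lyapunov functions comes from the Bakaev--Guzh procedure \cite{SP}. The main additional ingredients are an escape estimate that uses only second moments, a global Lyapunov function for monotone frequency-dependent lines, and a four-node network with a second attracting set.

Section~\ref{sec:pre} sets up the problem. Section~\ref{sec:con} proves recurrence and the exact threshold, and Section~\ref{sec:glob} contains the global results. Undirected trees, examples and conclusions follow in Sections~\ref{sec:und}--\ref{sec:cl}.

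\noindent{\bf Notation:} We write $\T=\R/2\pi\mathbb Z$, $\one$ for the all-ones vector and $|\cdot|$ for the Euclidean norm. Scalar functions act on vectors entrywise, and $A\succ0$ means that $A$ is positive definite. Positive constants $c,C$ may change from line to line. They never depend on the state or the time step and, except in Theorem~\ref{th:rec}, they do not depend on $\tau$.

\section{Preliminaries and Problem Statement}\label{sec:pre}
We collect the facts on graphs and Markov chains that are used later, and then formulate the problem.\\[1mm]
{\bf Graph theory preliminaries:} Consider a tree with $n\ge2$ nodes, $m=n-1$ oriented edges and incidence matrix $B\in\R^{n\times m}$. Deleting an edge $e$ leaves two components. Let $\mathcal V_e$ be the one containing the node $i$ with $B_{ie}=1$. The matrix $B$ maps $\R^m$ bijectively onto $\one^\perp$, and for $v\perp\one$ the solution of $By=v$ is
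\begin{equation}\label{eq:cut}
y_e=\sum_{i\in\mathcal V_e}v_i .
\end{equation}
{\bf Stochastic processes:} For a Markov chain $x(k)$ and a set $D$, let $T_D=\min\{k\ge1:x(k)\in D\}$. The drift of a function $H$ is $\Delta H(x)=\E_x[H(x(1))]-H(x)$. The next lemma is optional stopping for the martingale $H(x(k))-\sum_{j<k}\Delta H(x(j))$, cf.\ \cite[Ch.~11]{MT}.

\begin{lemma}\label{le:drift}
Let $H$ be bounded and measurable, $d>0$ and $x\in D$.
\begin{enumerate}
\item[(a)] If $\Delta H\ge d$ on $D$, then $\E_x T_{D^c}\le(\sup H-\inf H)/d$.
\item[(b)] If $\Delta H\le d$ on $D$ and $H\ge H_1$ off $D$, then $\E_xT_{D^c}\ge(H_1-H(x))/d$.
\end{enumerate}
\end{lemma}

\subsection{Problem statement}
The model of \cite{JMJ19} is
\begin{equation}\label{eq:model}
\begin{aligned}
\theta_i(k+1)&=\theta_i(k)+\tau\,\xi_i(k)\,g_i(\theta(k)),\\
g_i(\theta)&=1-\kappa\sum_{j\in\mathcal N_i}\sin(\theta_i-\theta_j),
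\end{aligned}
\end{equation}
where $\theta_i\in\T$, $\kappa,\tau>0$ and $\mathcal N_i$ is the set of neighbors of $i$. The vectors $\xi(k)\in\R^n$ of noisy frequencies are i.i.d.\ and independent of $\theta(0)$. Note that $\sum_ig_i=n$.

The relative phases $x=B^T\theta$ form a Markov chain, which we study on the whole torus $\T^m$. For a fixed $\gamma\in(0,\pi/2)$ the cohesive set is
\[
S=S(\gamma)=\{x:\ |x_e|\le\gamma\text{ for every edge }e\}.
\]
Following \cite{JMJ19}, the network is \emph{stochastically phase-cohesive} if $\Pp_x(T_S<\infty)=1$ whenever $\max_e|x_e|\le\pi/2$. Let $\underline\lambda$ and $\overline\lambda$ be the expected smallest and largest eigenvalues of $B^T\diag(\xi)B$, and let $d_{\max}=\max_{i,j}\E|\xi_i-\xi_j|$. For noise with a positive density and finite variance, \cite[Theorem~1]{JMJ19} asserts this property when $\underline\lambda>0$ and
\begin{equation}\label{eq:old}
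\kappa>\frac{(1-\sin\gamma)\frac{\pi}{2\tau}+d_{\max}}{\underline\lambda\,\sin^2\gamma},\quad
\tau<\frac{(1+\sin\gamma)\gamma}{\kappa\overline\lambda+d_{\max}}.
\end{equation}

Apart from Theorem~\ref{th:rec}, our results on \eqref{eq:model} are proved under the following assumption. It allows bounded, discrete and spatially correlated noise.

\begin{assumption}\label{as}
$\xi(k)=w+\eta(k)$, where every $w_i$ is nonzero and $\eta(k)$ has mean zero and finite covariance $\Sigma\succ0$. The law of $\xi(k)$ does not depend on $\tau$.
\end{assumption}

The noise is \emph{sub-Gaussian} if, for some $\sigma>0$, $\E\exp(v^T\eta)\le\exp(\sigma v^T\Sigma v/2)$ for all $v\in\R^n$. Gaussian noise has $\sigma=1$.

Put $W=\diag(w)$ and $A=B^TWB$. Since $g=\one-\kappa B\sin x$, the relative phases obey
\begin{equation}\label{eq:rel}
x(k+1)=x(k)+\tau\big[f(x(k))+M(x(k))\eta(k)\big],
\end{equation}
with $f=B^TWg$ and $M=B^T\diag(g)$. By Taylor's formula, every function $H$ on $\T^m$ with Lipschitz gradient satisfies
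\begin{equation}\label{eq:taylor}
|\Delta H-\tau\nabla H^Tf|\le C\tau^2 .
\end{equation}
We identify $S$ with a cube in $\R^m$. Smooth functions given near this cube are extended smoothly to $\T^m$ when \eqref{eq:taylor} is applied.

We measure cohesiveness by the residence time, the recovery time and the long-run fraction of non-cohesive time:
\begin{gather*}
\tres=\tau\sup_{x\in S}\E_xT_{S^c},\qquad
\trec=\tau\sup_{x\in\T^m}\E_xT_S,\\
\varepsilon(x)=\limsup_{N\to\infty}\frac1N\sum_{k<N}\Pp_x(x(k)\notin S).
\end{gather*}
The factor $\tau$ converts steps into physical time. Even an unstable equilibrium holds the state for a time of order $\log(1/\tau)$, which motivates the next definition.

\begin{definition}
The network is \emph{persistently phase-cohesive} if $\tres/\log(1/\tau)\to\infty$ as $\tau\to0$, with all other data fixed.
\end{definition}

\noindent{\bf Problem.} Characterize stochastic and persistent phase-cohesiveness of \eqref{eq:model}, and find the couplings for which $\trec$ and $\varepsilon$ are small.

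\section{Stochastic and persistent phase cohesiveness: Bidirectional network}\label{sec:con}
We begin with recurrence. A positive noise density does not give irreducibility in one step, because oscillator $i$ receives no noise when $g_i=0$. The proof shows that the noise spreads along the graph.

\begin{theorem}\label{th:rec}
Consider \eqref{eq:model} on any connected graph, and let $\xi(k)$ have a density that is positive almost everywhere on $\R^n$. For all $\kappa,\tau>0$, the chain $\theta(k)$ has a unique invariant law $\Pi$, and its kernel $P$ satisfies
\[
\sup_\theta\|P^k(\theta,\cdot)-\Pi\|_{\rm TV}\le C\eu^{-ck}.
\]
For every $\gamma>0$, also $\sup_\theta\Pp_\theta(T_S>k)\le C\eu^{-ck}$. In particular, the network is always stochastically phase-cohesive.
\end{theorem}

\begin{proof}
Fix $\theta$ and let $I=\{i:g_i(\theta)\ne0\}$, which is nonempty because $\sum_ig_i=n$. After one step the phases outside $I$ are unchanged, and those in $I$ have a joint density. Regard $g_i$ as a real analytic function of the latter. If $i\in I$, it does not vanish identically. If $i\notin I$ has a neighbor $j\in I$, it is nonconstant, since $\theta_j$ enters only through $-\kappa\sin(\theta_i-\theta_j)$. In both cases its zero set is null. Thus, almost surely, the new set $I$ contains the old one and all its neighbors. Hence $\theta(n-1)$ lies almost surely in the open set $O=\{g_i\ne0\ \forall i\}$.

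For $\theta\in O$, the law $P(\theta,\cdot)$ is the projection to $\T^n$ of an invertible affine image of the law of $\xi$. It is therefore equivalent to Lebesgue measure. It is also continuous on $O$ in total variation, because invertible affine maps act continuously on $L^1(\R^n)$. Now $P^n(\theta,\cdot)=\E_\theta P(\theta(n-1),\cdot)$, and for fixed noise $\theta(n-1)$ is continuous in $\theta$. So $P^n(\theta,\cdot)$ is equivalent to Lebesgue measure for every $\theta\in\T^n$ and, by dominated convergence, continuous in total variation.

No two of these laws are mutually singular. By compactness,
\[
\sup_{\theta,\theta',D}|P^n(\theta,D)-P^n(\theta',D)|<1 .
\]
Thus $P^n$ is a strict contraction of the probability measures in total variation, which proves the first claim. The cohesive set has positive Lebesgue measure, so its $P^n(\theta,\cdot)$-probability has a positive minimum over $\theta$. The Markov property gives the second claim.
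\end{proof}

In the setting of Theorem~\ref{th:rec}, $\varepsilon(x)$ is the stationary probability of $S^c$.

From now on the graph is a tree and Assumption~\ref{as} holds. Let $R=\sum_i1/w_i$. If $R\neq0$, define
\begin{equation}\label{eq:kc}
p_e=\sum_{i\in\mathcal V_e}\Big(1-\frac{n}{Rw_i}\Big),\qquad \kappa_c=\max_e|p_e| .
\end{equation}
If $R=0$, set $\kappa_c=\infty$.

\begin{lemma}\label{le:alg}
(a) $A\succ0$ if and only if either all $w_i$ are positive, or exactly one is negative and $R<0$.

(b) If $R=0$, there is $v\in\R^m$ with $v^Tf\equiv n$.

(c) If $R\ne0$, then $A$ is invertible,
\begin{equation}\label{eq:f}
f(x)=A(p-\kappa\sin x),
\end{equation}
and $M(a)$ has rank $m$ at every zero $a$ of $f$.
\end{lemma}

\begin{proof}
(a) $A\succ0$ means that $\sum_iw_iv_i^2>0$ for all nonzero $v\perp\one$. If two means are negative, this fails for a vector supported on those two nodes. Suppose that only $w_j$ is negative, and let $R'=\sum_{i\ne j}1/w_i$. By the Cauchy--Schwarz inequality, the minimum of the form for given $v_j$ is $(w_j+1/R')v_j^2$. The coefficient equals $w_jR/R'$, which is positive exactly when $R<0$.

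(b) Solve $Bv=W^{-1}\one$. Then $v^Tf=\one^Tg=n$.

(c) If $Ay=0$, then $By=tW^{-1}\one$ for some $t\in\R$. Summing the entries gives $tR=0$, so $y=0$. By \eqref{eq:cut}, $Bp=\one-(n/R)W^{-1}\one$. Hence $Ap=B^Tw$, which gives \eqref{eq:f}. At a zero of $f$ we have $g=\one-Bp=(n/R)W^{-1}\one$, and this vector has no zero entry.
\end{proof}

The next lemma bounds the time that the chain can spend near equilibria which do not hold it.

\begin{lemma}\label{le:esc}
Let $Z$ be a finite nonempty set of zeros of $f$, let $r(x)$ be the distance from $x$ to $Z$, and let $D\subset\T^m$ be a Borel set. Suppose that $V:\T^m\to\R$ has a Lipschitz gradient which vanishes on $Z$, and that $\nabla V^Tf\le-cr^2$ on $D$. Assume one of the following.
\begin{enumerate}
\item[(i)] At every point of $Z$, the Jacobian of $f$ has a positive real eigenvalue.
\item[(ii)] Some smooth $\ell:\T^m\to\R$ satisfies $\ell=0$ and $\nabla\ell\ne0$ on $Z$, and $\nabla\ell^Tf\ge0$ on $D$.
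\end{enumerate}
Then $\sup_x\E_xT_{D^c}\le C\tau^{-1}\log(1/\tau)$ for all small $\tau$.
\end{lemma}

\begin{proof}
In case (i), choose a smooth $\ell$ that equals $u_a^T(x-a)$ near each $a\in Z$, where $u_a$ is a real left eigenvector for an eigenvalue $\lambda_a>0$. Near $a$ we have $\nabla\ell^Tf=\lambda_a\ell+O(r^2)$, so $\sgn(\ell)\nabla\ell^Tf\ge-Cr^2$ on $\T^m$. Put $\Psi(t)=\sqrt{1+t^2}$ in case (i), and $\Psi(t)=t+\sqrt{1+t^2}$ in case (ii). In both cases $|\Psi'|\le2$, $0<\Psi''\le1$, and
\begin{equation}\label{eq:sign}
\Psi'(\ell/\sqrt\tau)\,\nabla\ell^Tf\ge-Cr^2\quad\text{on }D.
\end{equation}
Write $\varrho=r^2+\tau$. Denote one step by $x'=x+\tau\zeta$, where $|\zeta|\le C\Upsilon$ and $\Upsilon=1+|\eta|$.

\emph{Step 1: a function with positive drift.} Let $U=\tau\Psi(\ell/\sqrt\tau)$. Then $|\nabla U|\le C\sqrt\tau$, and the Hessian of $U$ is bounded uniformly in $\tau\le1$. With $t=\ell(x)/\sqrt\tau$ and $\delta=(\ell(x')-\ell(x))/\sqrt\tau$,
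\[
\Delta U=\sqrt\tau\,\Psi'(t)\Delta\ell+\tau\E X,
\]
where $X=\Psi(t+\delta)-\Psi(t)-\Psi'(t)\delta\ge0$. By \eqref{eq:taylor} and \eqref{eq:sign}, the first term is at least $-C\tau^{3/2}\varrho$ on $D$.

By \eqref{eq:taylor} we also have $-\Delta V\ge c_1\tau r^2-C_1\tau^2$ on $D$. Set $b=1+2C_1/c_1$. Where $r^2\ge b\tau$, this lower bound is at least $c_1\tau\varrho/2$.

Suppose now that $r(x)^2\le b\tau$, and let $a\in Z$ be nearest to $x$. Then $|t|\le C$. The variable $\nabla\ell(a)^TM(a)\eta$ has positive variance, by Lemma~\ref{le:alg} and $\Sigma\succ0$. So there is an event of positive probability, not depending on $x$ or $\tau$, on which $|\eta|\le C$ and $|\nabla\ell(a)^TM(a)\eta|\ge c$. On this event,
\[
\delta=\sqrt\tau\,\big[\nabla\ell(a)^TM(a)\eta+O(\sqrt\tau)\big].
\]
Since $\Psi''$ is bounded below on compact sets, $\E X\ge c_2\tau$ for small $\tau$.

Take $L=(c_1+C_1)/c_2$ and $q=LU-V$. The two cases together give $\Delta q\ge(c_1/2-CL\sqrt\tau)\tau\varrho$ on $D$. Hence, for small $\tau$,
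\begin{equation}\label{eq:q}
\Delta q\ge c_3\tau\varrho\quad\text{on }D.
\end{equation}
Moreover, $q$ is bounded and $\nabla q$ is Lipschitz, uniformly in $\tau$. We have $|\nabla q|^2\le C\varrho$, and $|q(x)-q(a)|\le C\varrho$ for a point $a\in Z$ nearest to $x$.

\emph{Step 2: a logarithmic transform.} Let $F=\operatorname{arsinh}$. Since $0<F'\le1$ and $1/F'$ is $1$-Lipschitz,
\[
|F'(t+v)-F'(t)|\le\min\{1,F'(t)|v|\}.
\]
Integrating from $0$ to $h_1$ and then to $h=h_1+h_2$ yields
\begin{equation}\label{eq:F}
\begin{aligned}
F(t+h)-F(t)\ge{}&F'(t)\big(h-\tfrac12h_1^2\big)\\
&-|h_2|\min\{1,|h_1|+|h_2|\}.
\end{aligned}
\end{equation}
For a constant $K\ge1$, set
\[
t_a(x)=\frac{q(x)-q(a)}{K\tau},\qquad Y=\sum_{a\in Z}F(t_a).
\]
All the $t_a$ have the same increment $h=h_1+h_2$, with $h_1=\nabla q(x)^T\zeta/K$ and $|h_2|\le C\tau\Upsilon^2/K$. On $D$, \eqref{eq:q} gives $\E h\ge c_3\varrho/K$, while $\E h_1^2\le C\varrho/K^2$. The term subtracted last in \eqref{eq:F} has mean at most $\tau o_K/K$, where
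\[
o_K=C\,\E\big[\Upsilon^2\min\{1,C\Upsilon^2/K\}\big].
\]
By dominated convergence, $o_K\to0$ as $K\to\infty$. Therefore, on $D$,
\[
K\Delta Y\ge\Big(c_3-\frac CK\Big)\varrho\sum_{a\in Z}F'(t_a)-|Z|\,\tau o_K .
\]
For a nearest $a$ we have $|t_a|\le C\varrho/\tau$, so $\varrho F'(t_a)\ge c\tau$ with $c$ independent of $K$. Fixing $K$ large gives $\Delta Y\ge c\tau$ on $D$. Since $|Y|\le C\log(1/\tau)$, Lemma~\ref{le:drift}(a) proves the bound for $x\in D$. A start outside $D$ adds at most one step.
\end{proof}

When $\kappa\sin\gamma\ge\kappa_c$, define
\[
x^*=\arcsin(p/\kappa),\quad Q(x)=(x-x^*)^TA^{-1}(x-x^*).
\]
The point $x^*$ lies in $S$ and is a zero of $f$. We write $\lambda_{\min}$ and $\lambda_{\max}$ for the extreme eigenvalues of $A$.

\begin{theorem}\label{th:main}
Under Assumption~\ref{as}, the tree network \eqref{eq:rel} is persistently phase-cohesive if and only if
\begin{equation}\label{eq:new}
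A\succ0\qquad\text{and}\qquad\kappa\sin\gamma>\kappa_c .
\end{equation}
More precisely, the following hold.

(a) Assume \eqref{eq:new} and $\kappa\tau\lambda_{\max}<2$. Put
\begin{gather*}
\rho=\min_e\frac{\gamma-|x_e^*|}{\sqrt{A_{ee}}},\quad
\beta^2=\max_{S}\,\tr(A^{-1}M\Sigma M^T),\\
\alpha=\kappa\tau\lambda_{\min}(2-\kappa\tau\lambda_{\max})\cos\gamma .
\end{gather*}
For every $x\in S$,
\begin{equation}\label{eq:res1}
\E_xT_{S^c}\ge\frac{\rho^2-Q(x)}{\beta^2\tau^2}.
\end{equation}
If the noise is sub-Gaussian and $\mu=\alpha/(4\sigma\beta^2\tau^2)$, then
\begin{equation}\label{eq:res2}
\E_xT_{S^c}\ge\frac{\eu^{\mu\rho^2}-\eu^{\mu Q(x)}}{2\alpha}.
\end{equation}
For small $\tau$, these give $\tres\ge c/\tau$ and $\tres\ge\eu^{c/\tau}$, respectively.

(b) If \eqref{eq:new} fails and $\tau$ is small, then $\tres\le C\log(1/\tau)$. If $A$ is not positive definite, then also $\varepsilon(x)\ge c/\log(1/\tau)$ for all $x$. If $\kappa\sin\gamma<\kappa_c$, then $\tres\le C$ and $\varepsilon(x)\ge c$ for all $x$.
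\end{theorem}

\begin{proof}
Whenever $x^*$ is defined and $x\in S$, write $z=x-x^*$ and $y=\sin x-\sin x^*$. Then $f=-\kappa Ay$. Each $y_e$ equals $z_e$ times a number in $[\cos\gamma,1]$, so
\begin{equation}\label{eq:sector}
z^Ty\ge|y|^2,\qquad z^Ty\ge|z|^2\cos\gamma .
\end{equation}

(a) Note that $0<\alpha\le1$. For $x\in S$, compute the next state $x'=\bar x+\tau M\eta$ in $\R^m$, where $\bar x=x-\kappa\tau Ay$. By \eqref{eq:sector} and $|z|^2\ge\lambda_{\min}Q(x)$,
\begin{align*}
Q(\bar x)&=Q(x)-2\kappa\tau z^Ty+\kappa^2\tau^2y^TAy\\
&\le Q(x)-\kappa\tau(2-\kappa\tau\lambda_{\max})z^Ty\le(1-\alpha)Q(x).
\end{align*}
Hence $\E Q(x')\le Q(x)+\beta^2\tau^2$.

Since $z_e^2\le A_{ee}\,z^TA^{-1}z$ for all $z\in\R^m$, the ellipsoid $\{Q\le\rho^2\}\subset\R^m$ lies in $S$. Define $H=\min\{Q,\rho^2\}$ on $S$ and $H=\rho^2$ on $\T^m\setminus S$. The value of $H$ at the projection of any $x'\in\R^m$ is at most $Q(x')$. Also, $\Delta H\le0$ wherever $H=\rho^2$. Therefore
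\begin{equation}\label{eq:H1}
\Delta H\le\beta^2\tau^2\quad\text{on }\T^m,
\end{equation}
and Lemma~\ref{le:drift}(b) gives \eqref{eq:res1}.

For sub-Gaussian noise, let $v=A^{-1/2}(\bar x-x^*)$ and
\[
\Theta=2\mu\sigma\tau^2A^{-1/2}M\Sigma M^TA^{-1/2}.
\]
This matrix is positive semidefinite, and $\tr\Theta\le\alpha/2$. If $G$ is an independent standard Gaussian vector, then $\eu^{\mu|u|^2}=\E\exp(\sqrt{2\mu}\,G^Tu)$ for each fixed $u$. Averaging first over $\eta$, we obtain
\begin{align*}
\E\eu^{\mu Q(x')}&\le\E\exp\big(\sqrt{2\mu}\,G^Tv+\tfrac12G^T\Theta G\big)\\
&=\det(I-\Theta)^{-1/2}\exp\big(\mu v^T(I-\Theta)^{-1}v\big)\\
&\le\exp\big(\tfrac\alpha2+(1-\tfrac\alpha2)\mu Q(x)\big)\\
&\le\tfrac\alpha2\,\eu+(1-\tfrac\alpha2)\eu^{\mu Q(x)}.
\end{align*}
The third line uses $\det(I-\Theta)\ge1-\alpha/2\ge\eu^{-\alpha}$ and $|v|^2\le(1-\alpha/2)^2Q(x)$. The fourth uses convexity. As before, it follows that
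\begin{equation}\label{eq:H2}
\Delta\eu^{\mu H}\le2\alpha\quad\text{on }\T^m,
\end{equation}
which gives \eqref{eq:res2}. For the bounds on $\tres$, take $x=x^*$ and note that $\alpha$ has order $\tau$ and $\mu$ has order $1/\tau$.

(b) First let $\kappa\sin\gamma<\kappa_c$. If $R\ne0$, choose $e$ with $|p_e|=\kappa_c$ and put $\ell(x)=\sgn(p_e)(A^{-1}x)_e$ near $S$. By \eqref{eq:f},
\begin{equation}\label{eq:lin}
\nabla\ell^Tf\ge\kappa_c-\kappa\sin\gamma\quad\text{on }S.
\end{equation}
If $R=0$, take $\ell=v^Tx$ with $v$ from Lemma~\ref{le:alg}(b). In both cases $\Delta\ell\ge c\tau$ on $S$ for small $\tau$, so $\tres\le C$ by Lemma~\ref{le:drift}(a).

Now let $\kappa\sin\gamma\ge\kappa_c$. Whatever the signature of $A$, \eqref{eq:sector} gives
\[
\nabla Q^Tf=-2\kappa z^Ty\le-2\kappa|z|^2\cos\gamma\quad\text{on }S.
\]
We apply Lemma~\ref{le:esc} with $D=S$, $Z=\{x^*\}$ and $V=Q$ near $S$. If $\kappa\sin\gamma=\kappa_c$, the function $\ell-\ell(x^*)$ satisfies (ii), by \eqref{eq:lin}. Otherwise $A$ is invertible and not positive definite, so it has a negative eigenvalue. With $J=\diag(\cos x^*)\succ0$, the Jacobian $-\kappa AJ$ is similar to $-\kappa J^{1/2}AJ^{1/2}$. By Sylvester's law of inertia it has a positive eigenvalue, so (i) holds. Thus $\tres\le C\log(1/\tau)$.

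It remains to bound $\varepsilon$. Choose $\gamma'\in(\gamma,\pi/2)$, with $\kappa\sin\gamma'<\kappa_c$ if $\kappa\sin\gamma<\kappa_c$. In both cases under consideration, the bounds just proved apply to $S(\gamma')$. So from any state, with probability at least $1/2$, the chain is outside $S(\gamma')$ within $N_1$ steps. Here $N_1\le C/\tau$ if $\kappa\sin\gamma<\kappa_c$, and $N_1\le C\tau^{-1}\log(1/\tau)$ if $A$ is not positive definite.

The mean length of a step is at most $C\tau$. For $N_2=\lfloor c/\tau\rfloor$ with $c$ small, the next $N_2$ steps therefore have total length below $\gamma'-\gamma$ with conditional probability at least $1/2$. Each block of $N_1+N_2$ steps thus contains on average at least $N_2/4$ steps outside $S$. Hence $\varepsilon(x)\ge N_2/(4N_1+4N_2)$.
\end{proof}

\begin{remark}
The smallest eigenvalue is concave, so $\lambda_{\min}\ge\underline\lambda$. The assumption $\underline\lambda>0$ of \cite{JMJ19} therefore implies $A\succ0$. The converse fails for Gaussian noise of large variance when $n\ge3$, whereas \eqref{eq:new} does not involve the variances. The conditions \eqref{eq:old} force $\kappa\to\infty$ as $\tau\to0$. They also require $\frac\pi2(1-\sin\gamma)<\gamma(1+\sin\gamma)\sin^2\gamma$, which excludes every $\gamma\le0.7$. Condition \eqref{eq:new} has neither restriction.
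\end{remark}

\section{Global phase cohesiveness: Bidirectional network}\label{sec:glob}
We now start the chain anywhere on the torus. For $A\succ0$, let $\chi=\lambda_{\max}/\lambda_{\min}$. We consider three alternative conditions.
\begin{enumerate}
\item[(G1)] The tree is a line, and the means are positive and monotone along it. Ties are allowed.
\item[(G2)] The tree is a line, the means are positive, and $\kappa>\frac\pi2\Gamma$, where $\Gamma^2=\sum_{i<j}(w_i-w_j)^2/(w_iw_j)$.
\item[(G3)] The tree is arbitrary, and $\kappa>\frac\pi4(\chi^{1/2}+\chi^{-1/2})\kappa_c$.
\end{enumerate}

\begin{lemma}\label{le:V}
Assume $A\succ0$, $\kappa>\kappa_c$ and one of (G1)--(G3). Put $s=p/\kappa$ and $y=\sin x-s$. There is $V:\T^m\to\R$ with Lipschitz gradient such that $\nabla V=0$ wherever $y=0$, and $\nabla V^Tf\le-c|y|^2$ on $\T^m$.
\end{lemma}

\begin{proof}
We prescribe $\partial_eV$ as a Lipschitz function of $x_e$ with zero integral over $\T$. This defines $V$ on the torus. Recall that $f=-\kappa Ay$ and $|s_e|<1$, and write $\|v\|_A^2=v^TAv$. On a line we take $x_e=\theta_e-\theta_{e+1}$ and pad edge vectors with zeros at the indices $0$ and $n$, so that
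\begin{equation}\label{eq:line}
u^TAv=\sum_{i=1}^nw_i(u_i-u_{i-1})(v_i-v_{i-1}).
\end{equation}

\emph{Case (G1).} Number the nodes so that $w_1\ge\dots\ge w_n$. Let $\phi(t)=t$ for $t\ge0$ and $\phi(t)=\delta t$ for $t<0$. Since $s_e<1$, we can fix $\delta\in(0,1]$ so small that
\[
I_e=\int_\T\phi(\sin t-s_e)\,dt\ge0\quad\text{for all }e.
\]
Let $\psi$ be a smooth probability density on $\T$, supported in $|t+\pi/2|\le\epsilon$ and bounded by $1/\epsilon$. Set
\[
\partial_eV=\phi(y_e)-I_e\psi(x_e).
\]
By \eqref{eq:line}, $\phi(y)^TAy\ge\delta\|y\|_A^2$. Monotonicity of the means gives
\begin{align*}
f_e={}&w_e-w_{e+1}+\kappa w_e(\sin x_{e-1}-\sin x_e)\\
&+\kappa w_{e+1}(\sin x_{e+1}-\sin x_e)\\
\ge{}&-\kappa(w_e+w_{e+1})(1+\sin x_e).
\end{align*}
If $\epsilon$ is small and $\psi(x_e)\ne0$, then $f_e\ge-C\epsilon^2$ and $|y_e|\ge(1+s_e)/2$. Hence $\nabla V=0$ where $y=0$, and $-I_e\psi(x_e)f_e\le C\epsilon y_e^2$ everywhere, with $C$ independent of $\epsilon$. We obtain
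\[
\nabla V^Tf\le-(\kappa\delta\lambda_{\min}-C\epsilon)|y|^2,
\]
and it suffices to fix $\epsilon$ small.

\emph{Cases (G2) and (G3).} Here we use the Bakaev--Guzh procedure \cite{SP}. For $|u|<1$ let
\[
\nu(u)=\frac{\int_\T(\sin t-u)\,dt}{\int_\T|\sin t-u|\,dt}=-\frac{\pi u}{2d(u)},
\]
where $d(u)=\sqrt{1-u^2}+u\arcsin u\ge1$. Then $\nu(0)=0$ and $|\nu'(u)|=\frac\pi2\sqrt{1-u^2}/d(u)^2\le\frac\pi2$. Set $\hat y_e=\nu(s_e)|y_e|$ and $\partial_eV=y_e-\hat y_e$. Since
\[
\nabla V^Tf=-\kappa\big(\|y\|_A^2-\hat y^TAy\big),
\]
it suffices to prove $\hat y^TAy\le\vartheta\|y\|_A^2$ with a constant $\vartheta<1$.

Under (G3), this follows from the Kantorovich inequality:
\[
\hat y^TAy\le\frac{\pi\kappa_c}{2\kappa}|y||Ay|
\le\frac{\pi\kappa_c}{4\kappa}\big(\chi^{1/2}+\chi^{-1/2}\big)\|y\|_A^2 .
\]
Under (G2), \eqref{eq:line} and the Cauchy--Schwarz inequality give
\[
2\|v\|_\infty\le\sum_i|v_i-v_{i-1}|\le\sqrt R\,\|v\|_A .
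\]
By \eqref{eq:line}, taking entrywise absolute values does not increase $\|\cdot\|_A$, and $\|\nu(s)\|_A\le\frac\pi2\|s\|_A$. The product rule for differences now yields
\begin{align*}
\|\hat y\|_A&\le\|\nu(s)\|_\infty\|y\|_A+\|y\|_\infty\|\nu(s)\|_A\\
&\le\frac{\pi}{2\kappa}\sqrt R\,\|p\|_A\|y\|_A .
\end{align*}
Finally, $R\|p\|_A^2=R\sum_iw_i-n^2=\Gamma^2$, so we can take $\vartheta=\pi\Gamma/(2\kappa)$.
\end{proof}

\begin{theorem}\label{th:glob}
Let Assumption~\ref{as}, condition \eqref{eq:new} and one of (G1)--(G3) hold. For all sufficiently small $\tau$,
\begin{gather*}
c\log(1/\tau)\le\trec\le C\log(1/\tau),\\
\sup_x\varepsilon(x)\le C\tau\log(1/\tau).
\end{gather*}
If the noise is sub-Gaussian, then $\sup_x\varepsilon(x)\le\eu^{-c/\tau}$.
\end{theorem}

\begin{proof}
Let $H$ be as in \eqref{eq:H1}, and let $D_0=\{H\le\rho^2/2\}$. This is a neighborhood of $x^*$ contained in $S$. The map $y=\sin x-s$ has $2^m$ zeros, all nondegenerate. Let $Z$ consist of those other than $x^*$. Outside $D_0$, $|y|$ is at least a constant times the distance to $Z$.

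At $a\in Z$ the matrix $J=\diag(\cos a)$ has a negative entry. The Jacobian $-\kappa AJ$ is similar to $-\kappa A^{1/2}JA^{1/2}$, so it has a positive eigenvalue. Lemmas~\ref{le:V} and~\ref{le:esc}, with $D=D_0^c$, give
\[
T^*:=\sup_x\E_xT_{D_0}\le C\tau^{-1}\log(1/\tau).
\]
This proves the upper bound on $\trec$.

For the lower bound, start at $a\in Z$, which is at positive distance from $S$. Let $z(k)\in\R^m$ be the sum of the first $k$ increments. Since $|f(a+z)|\le C|z|$, the process $(1+C_0\tau)^{-k}(|z(k)|^2+\tau)$ is a nonnegative supermartingale for a suitable constant $C_0>0$. The maximal inequality gives $\Pp_a(T_S\le N)\le C\tau\eu^{C_0\tau N}$. For $N=\lfloor\log(1/\tau)/(2C_0\tau)\rfloor$ and small $\tau$, this is below $1/2$.

To bound $\varepsilon$, let $\tilde H$ be $H$, or $\eu^{\mu H}$ in the sub-Gaussian case. Let $d$ be its drift bound from \eqref{eq:H1} or \eqref{eq:H2}. Let $H_0$ be its maximum on $D_0$, and $H_1$ its value off $S$. Set $b_0=0$ and
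\begin{align*}
a_j&=\min\{k\ge b_{j-1}:x(k)\in D_0\},\\
b_j&=\min\{k>a_j:x(k)\notin S\}.
\end{align*}
Let $J_N$ count the indices $j\ge1$ with $b_j\le N$. Sum the increments $\tilde H(x(k+1))-\tilde H(x(k))$ over those $k<N$ that lie in $\bigcup_j[a_j,b_j)$. The sum is at least $(H_1-H_0)J_N-H_0$. Its mean is at most $dN$, because membership of $k$ in the union is known at time $k$. Hence
\[
\E J_N\le(dN+H_0)/(H_1-H_0).
\]
Every step spent outside $S$ lies in some interval $[b_{j-1},a_j)$. By the strong Markov property, the mean number of such steps before $N$ is at most $T^*(1+\E J_N)$. Therefore
\[
\varepsilon(x)\le\frac{T^*d}{H_1-H_0}.
\]
For $\tilde H=H$, the right side is $2T^*\beta^2\tau^2/\rho^2$. For $\tilde H=\eu^{\mu H}$, it is $2\alpha T^*/(\eu^{\mu\rho^2}-\eu^{\mu\rho^2/2})$. Both claims follow.
\end{proof}

\begin{remark}\label{re:exact}
Suppose that (G1) holds, or that the tree is arbitrary with $A\succ0$ and $\frac\pi4(\chi^{1/2}+\chi^{-1/2})\sin\gamma\le1$. In the second case \eqref{eq:new} implies (G3). Theorems~\ref{th:main} and~\ref{th:glob} then show that $\kappa_c/\sin\gamma$ is also the exact long-run threshold. Above it, $\varepsilon\to0$ as $\tau\to0$ for every initial state. Below it, $\varepsilon$ stays bounded away from zero.
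\end{remark}

Condition \eqref{eq:new} alone does not ensure fast recovery, and the factor $\chi^{1/2}$ in (G3) cannot be replaced by one of smaller order. To show this, we perturb a reversible system with a band of periodic orbits. Such bands are familiar from Josephson arrays \cite{TMSW}.

\begin{theorem}\label{th:sharp}
There is an absolute constant $c_0>0$ with the following property. For every $\gamma\in(0,\pi/2)$ there are four-node lines with positive means and arbitrarily large $\chi$, and couplings satisfying \eqref{eq:new} and $\kappa\ge c_0\chi^{1/2}\kappa_c$, such that $\trec\ge c/\tau$ for every noise as in Assumption~\ref{as}. If, moreover, $|\eta|$ is bounded by a sufficiently small constant and $\tau$ is small, then $S$ is never reached from a nonempty open set of initial states.
\end{theorem}

\begin{proof}
Take $w=(13,\Lambda,7,\Lambda)$ with $\Lambda=\kappa^2/\epsilon$. Here $\epsilon$ is a small absolute constant and $\kappa$ is large. All $O(\cdot)$ terms below have absolute constants.

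By \eqref{eq:kc}, $e-4<p_e<e$ for $e=1,2,3$. So $\kappa_c<3$, and \eqref{eq:new} holds for large $\kappa$. The spectrum of $B^TB$ lies in $[2-\sqrt2,4]$, which gives $\lambda_{\min}\ge4$ and $\lambda_{\max}\le4\Lambda$. The test vectors $(1,1,0)$ and $(1,0,0)$ give $\lambda_{\min}\le10$ and $\lambda_{\max}\ge\Lambda$. Thus $\Lambda/10\le\chi\le\Lambda$, and $\kappa\ge(\sqrt\epsilon/3)\chi^{1/2}\kappa_c$.

\emph{Coordinates.} For $u\in\T$ and $|d|,|v|<\pi/4$, write
\begin{gather*}
\theta_1-\theta_2=u+d,\qquad\theta_3-\theta_2=u-d+\pi,\\
\theta_4-\theta_3=v,\qquad a=2\kappa\sin d,\qquad b=1-\kappa\sin v .
\end{gather*}
We use $(u,a,b)$ as coordinates on the region $|a|<9/10$, $|b|<1$. There, $g_2=1+a\cos u$, $g_4=b$, and
\begin{align*}
g_1&=1-\kappa\sin u\cos d-\tfrac a2\cos u,\\
g_3&=2-b+\kappa\sin u\cos d-\tfrac a2\cos u .
\end{align*}
A dot denotes the derivative along the mean flow $\dot\theta_i=w_ig_i$. We have $\dot a=\kappa(13g_1-7g_3)\cos d$ and $\cos d=1+O(\kappa^{-2})$. With $\varphi=-1-3a\cos u$, we obtain
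\begin{equation}\label{eq:abu}
\begin{aligned}
\dot a&=-20\kappa^2\sin u+\kappa(\varphi+7b)+O(1),\\
\dot u&=-\Lambda(1+a\cos u)+O(\kappa),\\
\dot b&=-\kappa\,(\Lambda b+O(\kappa))\cos v .
\end{aligned}
\end{equation}

\emph{A slowly varying function.} The leading terms of \eqref{eq:abu} give the equation
\[
\frac{da}{du}=\frac{20\epsilon\sin u}{1+a\cos u}.
\]
For small $\epsilon$, its solutions through our region stay in $|a|<19/20$ over a period. The right side is odd in $u$. The solutions are therefore even, take equal values at $\pm\pi$, and are $2\pi$-periodic. Let $J(a,u)$ be the value at $u=0$ of the solution through $(a,u)$. It is periodic in $u$, and smooth dependence on $\epsilon$ gives $J-a=O(\epsilon)$ in the $C^1$ norm. Since $J$ is constant along these solutions, the leading terms of \eqref{eq:abu} cancel in $\dot J$, and
\[
\dot J=\kappa\big[\varphi+7b+O(\epsilon+\kappa^{-1})\big].
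\]
Let $\bar\varphi(a)=2-3\sqrt{1-a^2}$ and
\[
h(a,u)=3\int_0^u\Big(\frac{\sqrt{1-a^2}}{1+a\cos t}-1\Big)dt .
\]
The integrand has zero mean, so $h$ is periodic in $u$. Also $(1+a\cos u)\partial_uh=\varphi-\bar\varphi$. By \eqref{eq:abu}, $\dot h=-\Lambda(\varphi-\bar\varphi)+O(\kappa^2)$. Hence $I=J+(\epsilon/\kappa)h$ satisfies $I=a+O(\epsilon)$ and
\begin{equation}\label{eq:I}
\dot I=\kappa\big[\bar\varphi(a)+7b+O(\epsilon+\kappa^{-1})\big].
\end{equation}

\emph{A trapping set.} Let
\[
\mathcal K=\{-4/5\le I\le0,\ |b|\le1/100\}.
\]
This is a compact subset of our region with nonempty interior. We have $\bar\varphi(-4/5)=1/5$ and $\bar\varphi(0)=-1$, while $|7b|\le0.07$ on $\mathcal K$. Fix $\epsilon$ small and take any sufficiently large $\kappa$. By \eqref{eq:I}, $\dot I>0$ on the face $I=-4/5$ and $\dot I<0$ on the face $I=0$. By \eqref{eq:abu}, $b\dot b<0$ on the faces $|b|=1/100$. These strict inequalities persist in thin layers along the faces. On $\mathcal K$ the geodesic distance between $\theta_1$ and $\theta_3$ is $\pi-2|d|$, which exceeds $2\gamma$ for large $\kappa$. Thus $\mathcal K\cap S=\emptyset$.

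Choose smooth functions $\psi_1,\psi_2:\R\to[0,1]$ supported in $[-4/5,0]$ and $[-1/100,1/100]$, monotone in the layers and equal to one between them. Put $H=1-\psi_1(I)\psi_2(b)$ on $\mathcal K$ and $H=1$ elsewhere. Then $H$ is smooth and $\nabla H^Tf\le0$, so $\Delta H\le C\tau^2$ by \eqref{eq:taylor}. Lemma~\ref{le:drift}(b), with $D=S^c$ and $H(x)=0$, gives $\trec\ge c/\tau$.

Finally, let the noise bound and $\tau$ be small. In each layer, the increment of the corresponding function $I$ or $b$ has the inward sign. Outside that layer, one step is too short to reach the face. So the chain never leaves $\mathcal K$.
\end{proof}

\section{Persistent and global phase cohesiveness: Undirected network}\label{sec:und}
The second model in \cite{JMJ19} gives every edge of the tree the constant weight $\kappa$:
\begin{equation}\label{eq:und}
x(k+1)=x(k)+\tau B^T\xi(k)-\kappa\tau B^TB\sin x(k).
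\end{equation}
With $\bar w=\frac1n\sum_iw_i$, redefine $A=B^TB$, $M=B^T$ and
\[
p_e=\sum_{i\in\mathcal V_e}(w_i-\bar w),\qquad\Gamma^2=\sum_{i<j}(w_i-w_j)^2 .
\]
As before, $\kappa_c=\max_e|p_e|$.

\begin{corollary}
If $\xi(k)$ has an almost everywhere positive density, then \eqref{eq:und} is stochastically phase-cohesive for all $\kappa,\tau>0$. Under Assumption~\ref{as}, with zero means now allowed, Theorems~\ref{th:main} and~\ref{th:glob} hold for \eqref{eq:und}, and positivity of the means can be dropped from (G1) and (G2). In particular, \eqref{eq:und} is then persistently phase-cohesive if and only if $\kappa\sin\gamma>\kappa_c$.
\end{corollary}

\begin{proof}
With a positive density, the probability of entering $S$ in one step is positive and continuous in $x$, hence bounded below. This proves the first claim.

Next, \eqref{eq:und} has the form \eqref{eq:rel} with $f=A(p-\kappa\sin x)$, where $A\succ0$ and $M$ has rank $m$. The proofs of Theorems~\ref{th:main} and~\ref{th:glob} use nothing else about the model, except in the two line cases of Lemma~\ref{le:V}. There, \eqref{eq:line} holds with unit weights. Under (G1), $f_e\ge-2\kappa(1+\sin x_e)$. Under (G2), $R$ is replaced by $n$, and $n\|p\|_A^2=n\sum_i(w_i-\bar w)^2=\Gamma^2$.
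\end{proof}

\section{Numerical examples}\label{sec:ex}
We evaluate the conditions on the five-node line simulated in \cite{JMJ19}, where $w=(7,10,1,6,2)$ and $\gamma$ is close to $\pi/2$. Formula \eqref{eq:kc} gives
\[
p=\tfrac1{401}(251,\,547,\,-102,\,124),\qquad\kappa_c\approx1.364 .
\]
The bound reported in \cite{JMJ19} for recurrence is $\kappa>8.16$. By Theorem~\ref{th:main}, persistence holds exactly when $\kappa\sin\gamma>547/401$. Since $\lambda_{\min}\approx1.31$ and $\lambda_{\max}\approx24.46$, the estimates \eqref{eq:res1} and \eqref{eq:res2} apply for $\kappa\tau\le0.08$, and (G3) holds for $\kappa\ge4.9$. If the same means are placed in decreasing order, then $\kappa_c=773/401\approx1.93$, and Theorem~\ref{th:glob} applies whenever $\kappa\sin\gamma>\kappa_c$.

The simulations in \cite{JMJ19} also lower the third mean, with $\kappa=30$. For $w_3<0$, Lemma~\ref{le:alg}(a) shows that $A\succ0$ exactly when $w_3>-210/191$. At $w_3=-0.6$ we find $\kappa_c=1018/159\approx6.40$, so the network is persistently phase-cohesive. At $w_3=-2$, no coupling makes it so. Both conclusions agree with the trajectories reported there.

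Finally, consider lines of growing length, with means in a fixed interval $[w_-,w_+]\subset(0,\infty)$ and independent disturbances with a fixed nondegenerate law. Since $\underline\lambda\le\lambda_{\min}\le\pi^2w_+/n^2$, condition \eqref{eq:old} requires $\kappa$ of order at least $n^2$, if it applies at all. The proof of Lemma~\ref{le:V} gives $\kappa_c\le\Gamma/2$, and $\Gamma\le n(w_+-w_-)/w_-$. For fixed $\gamma$, a coupling of order $n$ therefore suffices for Theorem~\ref{th:glob}, with a range of $\tau$ that may depend on $n$.

\section{Conclusions}\label{sec:cl}
With a positive noise density, a connected frequency-dependent Kuramoto network is stochastically phase-cohesive for every coupling and sampling period. On a tree with nonzero mean frequencies and finite nonsingular noise covariance, it is persistently phase-cohesive exactly when $B^TWB\succ0$ and $\kappa\sin\gamma>\kappa_c$. Under any one of (G1)--(G3) in addition, and for small $\tau$, it recovers from every state in logarithmic mean time and is cohesive for all but a vanishing fraction of time.

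Two questions remain open. The range of $\tau$ in Theorem~\ref{th:glob} is not explicit. Also, for $A\succ0$ and outside the cases of Remark~\ref{re:exact}, the long-run threshold is in general only bracketed by $\kappa_c/\sin\gamma$ and the bounds in (G2) and (G3).

\end{document}
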